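# What Few-Shot Dataset Flows Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flows of the maximum mean discrepancy on the feature-Gaussian manifold are used to turn $N$ source samples into new samples for a target with only $M\ll N$ points. A flow that converges stacks the source on those points, so everything new lies in the deviations from them. We ask how much of the source these deviations retain. We prove that, with enough particles and for almost every source from which the flow converges, their rescaled means and covariances have limits that do not depend on the source. The limits are determined by the function of least kernel norm that has a well of curvature at least $1/2$ at every target point. In dimension $D$ this holds for $N\ge M(D+1)$. For wide Gaussian kernels and affinely independent targets it holds for $N\ge M^2$, whatever the dimension. Both thresholds are sharp. At leading order, wide kernels generate only affine combinations of the target features, as mixup does, and narrow kernels add only white noise to them.

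## 1 Introduction

When a classification task comes with a handful of labeled examples, one can try to manufacture more from a large dataset in another domain. Building on [Alvarez-Melis and Fusi, 2021] and [Arbel et al., 2019], Hua et al. [2023] replace each label by a Gaussian distribution. They then move the lifted source along the gradient flow of the maximum mean discrepancy (MMD) to the lifted target, and use the moved samples as training data. A related flow is applied to the same task in [Bonet et al., 2025].

The minimizer of this loss is the target itself. If the flow converges, it returns $N/M$ copies of each of the $M$ samples that were already available. The augmentation therefore consists of the deviations that remain at a finite time $t$. **What are these deviations, and do they carry anything over from the source?**

We show that their first two moments asymptotically carry nothing. Training on the generated data amounts to training on the target with a regularizer of size $1/t$, and this regularizer can be computed from the target and the kernel alone. For Gaussian kernels, the two extreme bandwidths give counterparts of mixup [Zhang et al., 2018] and of additive noise [Bishop, 1995], two of the baselines in [Hua et al., 2023].

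Recent work on MMD flows concerns convergence, rates and local minima [Chizat et al., 2026; Rosenzweig et al., 2026; Logarajah et al., 2026]. Becker et al. [2022] study atomic targets in a kernel GAN. They leave undecided the case in which several particles share exactly the mass of one atom, which is the case that arises here. The loss is then quartic in the directions that split a cluster. Such degeneracy is known to slow gradient methods down [Martin et al., 2023], and our splitting into fast and slow variables is a form of the ravine of [Davis et al., 2024; Wang et al., 2026].

The closest results concern the direction in which a gradient flow reaches its limit. For analytic losses this direction exists [Kurdyka et al., 2000]. Choi and Hung [2023] show that slowly converging solutions follow critical directions of a reduced polynomial, and Proposition 3 below is essentially an instance of their theorem. Their result does not say which direction is selected. Bégout et al. [2026] identify the generic direction at a nondegenerate minimum. Our minimum is degenerate, and the generic direction depends on the start. We show that its covariances do not, and we identify them.

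**Contributions.**

- We characterize the limiting moments by a semidefinite program, prove that almost every convergent flow selects its solution, and show that nothing beyond these moments is universal (Sections 3 and 4).
- For wide Gaussian kernels, we prove that the reduced energy has no spurious second-order critical points once $N\ge M^2$. This gives a sharp threshold that is independent of the feature dimension (Section 5.1).
- We describe the generated covariances for wide and for narrow kernels (Section 5).

**Notations.** We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathbb S^n_{++}$ for the positive definite ones. For tuples $C=(C_1,\dots,C_M)$ of symmetric matrices, $\langle C,C'\rangle=\sum_j\operatorname{tr}(C_jC_j')$, $\operatorname{tr}C=\sum_j\operatorname{tr}C_j$, and $\succeq$ is meant for each $j$. The positive part of a symmetric matrix $A$ is $A_+$. Proofs are collected in the Supplementary Material.

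## 2 Few-Shot Data Synthesis via Gradient Flows

The feature-Gaussian manifold $\mathcal Z=\mathbb R^m\times\mathbb R^n\times\mathbb S^n_{++}$ is an open convex subset of $E=\mathbb R^m\times\mathbb R^n\times\mathbb S^n$. Let $D=\dim E$. At $z=(x,\mu,\Sigma)$ the Riemannian metric is
$$\|(w,w',V)\|_z^2=\|w\|_2^2+\|w'\|_2^2+\operatorname{tr}(H\Sigma H),\qquad H\Sigma+\Sigma H=V .$$
We denote its gradient by $\widetilde\nabla$ and the associated 2-Wasserstein distance by $\mathbb W$.

The target is $\varrho=M^{-1}\sum_j\delta_{\bar z_j}$, with distinct points $\bar z_j=(\bar x_j,\bar\mu_j,\bar\Sigma_j)$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. For $\rho_t=N^{-1}\sum_i\delta_{z_i(t)}$, the flow of [Hua et al., 2023] is
$$\dot z_i=-\widetilde\nabla f_t(z_i),\qquad f_t=\int k(\cdot,z)\,(\rho_t-\varrho)(\mathrm dz).\tag{2.1}$$
The function $f_t$ is called the witness, and $\|f_t\|_{\mathcal H}=\mathrm{MMD}(\rho_t,\varrho)$.

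We call a source $(z_i(0))\in\mathcal Z^N$ *successful* if its points are distinct, the solution exists for all $t\ge0$, and $\mathbb W(\rho_t,\varrho)\to0$. Each particle then converges to a target point. The set $I_j$ of particles that converge to $\bar z_j$ has $r=N/M$ elements. We assume throughout that $r\ge2$ is an integer.

Vectors and matrices attached to $\bar z_j$ are written in a basis of $E$ that is orthonormal for the metric at $\bar z_j$. The symbols $\nabla$ and $\nabla^2$ denote ordinary derivatives in these linear coordinates. Put
$$J_1h=(\nabla h(\bar z_j))_{j\le M},\qquad J_2h=(\nabla^2h(\bar z_j))_{j\le M}.$$

**Assumption 1.** *The kernel $k$ is $C^\infty$, and $(J_1,J_2)$ maps $\mathcal H$ onto $(\mathbb R^D)^M\times(\mathbb S^D)^M$.*

This assumption is in force from now on. The main example is the kernel of [Hua et al., 2023], to which we add a scale $\varepsilon>0$:
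$$k(z,z')=e^{-\varepsilon^2|z-z'|_*^2/2},\qquad |(x,\mu,\Sigma)|_*^2=2\alpha\|x\|_2^2+2\beta\|\mu\|_2^2+2\gamma\|\Sigma\|_F^2.\tag{2.2}$$
In $|\cdot|_*$-orthonormal coordinates centered at any $z_0\in\mathcal Z$, the functions
$$(\varepsilon z)^a\,k(z,z_0)/\sqrt{a!},\qquad a\in\mathbb N_0^D,\tag{2.3}$$
form an orthonormal basis of $\mathcal H$ [Steinwart and Christmann, 2008, Section 4.4]. Assumption 1 follows by polynomial interpolation. The Gaussian MMD metrizes weak convergence [Simon-Gabriel et al., 2023], so for this kernel $\mathbb W(\rho_t,\varrho)\to0$ is equivalent to $\mathrm{MMD}(\rho_t,\varrho)\to0$.

## 3 Geometry of the Loss near the Target

Suppose that the clusters have small covariances $C=(C_j)$. Their means quickly adjust so that the witness has almost no slope at the target points. To describe this, let $\Gamma=J_1J_1^*$, which is positive definite, and set
$$b[C]=-\tfrac12\Gamma^{-1}J_1J_2^*C,\qquad f[C]=J_1^*b[C]+\tfrac12J_2^*C,\qquad \mathcal AC=J_2f[C].$$
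Thus $f[C]$ is the orthogonal projection of $\frac12J_2^*C$ onto $\ker J_1$. The entries of $\mathcal A$ involve only derivatives of $k$ at pairs of target points. For a function $\ell$ that is $C^2$ near these points, define
$$\sigma_C(\ell)=\sum_{j=1}^M\Big(\langle b_j[C],\nabla\ell(\bar z_j)\rangle+\tfrac12\operatorname{tr}\big(C_j\nabla^2\ell(\bar z_j)\big)\Big).$$
For $h\in\mathcal H$ we have $\sigma_C(h)=\langle f[C],h\rangle_{\mathcal H}$.

**Lemma 2** (Least-norm witness). *The operator $\mathcal A$ is symmetric and positive definite. The function $Q(C)=\langle C,\mathcal AC\rangle-\operatorname{tr}C$ has a unique minimizer $C^\star$ over $C\succeq0$, characterized by*
$$C^\star\succeq0,\qquad \mathcal AC^\star\succeq\tfrac12I,\qquad\langle\mathcal AC^\star-\tfrac12I,C^\star\rangle=0.\tag{3.1}$$
*The function $f^\star=f[C^\star]$ is the unique solution of*
$$\min\big\{\|h\|_{\mathcal H}:\ \nabla h(\bar z_j)=0,\ \ \nabla^2h(\bar z_j)\succeq\tfrac12I\ \text{ for all }j\big\},\tag{3.2}$$
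*and $\operatorname{tr}C^\star=4\|f^\star\|_{\mathcal H}^2>0$.*

Problem (3.2) involves neither the source nor $N$. It plays the role that the hard-margin problem plays for logistic regression [Soudry et al., 2018]. By (3.1), $C_j^\star$ is supported on the directions in which the curvature constraint is tight.

## 4 Long-Time Behavior of the Generated Samples

### 4.1 Limit Clouds

Given the partition $(I_j)$, a *cloud* is a family $v=(v_i)_{i\le N}$ in $\mathbb R^D$ with $\sum_{i\in I_j}v_i=0$ for each $j$. Clouds carry the norm $|v|^2=N^{-1}\sum_i|v_i|^2$. We define
$$C_j(v)=\frac1N\sum_{i\in I_j}v_iv_i^\top,\qquad\mathcal E(v)=\tfrac14Q(C(v)).$$
The covariance of the $j$th cluster is $MC_j(v)$. A critical point of $\mathcal E$ is *second-order critical* if the Hessian of $\mathcal E$ there is positive semidefinite.

**Proposition 3** (Existence of the limit). *Successful sources form a nonempty open set. For each of them there is a critical point $v\ne0$ of $\mathcal E$ such that, as $t\to\infty$,*
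$$\sqrt t\,(z_i(t)-\bar z_j)\to v_i\ \ (i\in I_j),\qquad \frac tN\sum_{i\in I_j}(z_i(t)-\bar z_j)\to b_j[C(v)],$$
*$tf_t\to f[C(v)]$ in $\mathcal H$, and $t\,\mathbb W(\rho_t,\varrho)^2\to\operatorname{tr}C(v)$. Moreover $\operatorname{tr}C(v)\le\operatorname{tr}C^\star$, with equality only if $C(v)=C^\star$.*

**Proposition 4** (Generic selection). *For Lebesgue-almost every successful source, the limit cloud is second-order critical.*

### 4.2 Independence from the Source

**Theorem 5** (The flow forgets the source). *Let $N\ge M(D+1)$. For almost every successful source, the limit cloud satisfies $C(v)=C^\star$, and $tf_t\to f^\star$ in $\mathcal H$. For every $\ell$ that is $C^2$ near the target points,*
$$\int\ell\,\mathrm d\rho_t=\int\ell\,\mathrm d\varrho+\frac1t\,\sigma_{C^\star}(\ell)+o(1/t).\tag{4.1}$$

To apply (4.1), let $\ell$ near $\bar z_j$ be the loss of a smooth classifier on the label of $\bar z_j$. The left side is then the training loss on the generated data. The right side is the few-shot loss plus a regularizer in which the source does not appear. By Proposition 3, the exceptional sources produce strictly less total variance.

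The next result shows that universality stops at second moments.

**Proposition 6** (Every shape is approached). *Fix a partition, a cloud $v^0$ with $C(v^0)=C^\star$, and $\delta>0$. There is a nonempty open set of successful sources whose limit clouds lie within $\delta$ of $v^0$.*

**Remark 7** (Lifted sources). Samples of one class share their coordinates $(\mu,\Sigma)$, so exactly lifted datasets with repeated labels form a null subset of $\mathcal Z^N$. Proposition 3 applies to them as they are. The almost-everywhere statements apply after any absolutely continuous perturbation of the source, however small. One step of the noise injection of [Hua et al., 2023] is such a perturbation.

## 5 Application to Gaussian Kernels

In this section $k$ is the kernel (2.2). The feature directions in which the target does not vary form the space
$$W=\{(w,0,0):\ w\perp\bar x_j-\bar x_1\text{ for all }j\}.$$
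These are the directions in which one would hope for the source to supply structure.

**Lemma 8** (New directions are white). *For every $\varepsilon$, $C_j^\star$ is block diagonal with respect to $W$ and its orthogonal complement. Its block on $W$ is $c_jI$ for some $c_j\ge0$.*

### 5.1 Wide Kernels

For images, Theorem 5 requires many particles. With a wide kernel, the dimension drops out.

**Theorem 9** (Dimension-free threshold). *Let $M\ge2$ and let $\bar z_1,\dots,\bar z_M$ be affinely independent in $E$. There is $\varepsilon_0>0$, depending only on the target and on $\alpha,\beta,\gamma$, such that the following hold for $\varepsilon\le\varepsilon_0$ and $N\ge M^2$.*

1. *Every second-order critical point $v$ of $\mathcal E$ satisfies $C(v)=C^\star$. Hence all conclusions of Theorem 5 hold.*
2. *Each $C_j^\star$ has rank at most $M-1$, and $c_j=0$. Hence, for almost every successful source, the generated features lie within $o(t^{-1/2})$ of the affine hull of $\bar x_1,\dots,\bar x_M$.*

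For ten one-shot classes of $20\times20$ images with $n=2$, the threshold falls from $4060$ particles to $100$.

**Corollary 10** (Mixup). *Suppose that $M\ge2$, $\alpha=\beta$, all $\bar\Sigma_j$ are equal, and the target points are pairwise equidistant. Then there are $a_\varepsilon>0$ such that, as $\varepsilon\to0$,*
$$a_\varepsilon^{-1}C_j^\star\longrightarrow\sum_{l\ne j}(\bar z_l-\bar z_j)(\bar z_l-\bar z_j)^\top .$$

Up to scale, this is the second moment of the mixup displacement from $\bar z_j$ toward a uniformly chosen partner. The limit cloud is centered, so the flow extrapolates as well as interpolates. The matrix has rank $M-1$, whereas $\operatorname{rank}C_j(v)\le r-1$. The threshold $N\ge M^2$ therefore cannot be lowered.

### 5.2 Narrow Kernels

Let $G_j$ be the matrix of the form $|\cdot|_*^2$ in the orthonormal basis at $\bar z_j$. Let $s_1\le\dots\le s_n$ be the eigenvalues of $\bar\Sigma_j$. Then $G_j$ has eigenvalue $2\alpha$ on features, $2\beta$ on label means, and eigenvalues $4\gamma(s_l+s_{l'})$, $l\le l'$, on label covariances.

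**Proposition 11** (Water-filling). *Let $\omega_j>0$ be the unique solution of $2\omega=\operatorname{tr}(G_j^{-1}-\omega I)_+$. As $\varepsilon\to\infty$,*
$$\varepsilon^4C_j^\star\longrightarrow\tfrac12G_j^{-1}(G_j^{-1}-\omega_jI)_+ ,\tag{5.1}$$
*with equality for every $\varepsilon$ when $M=1$. In particular:*

1. *If $\min(\beta,4\gamma s_1)\ge(1+2/m)\alpha$, the limit is $I_m/(4\alpha^2(m+2))$ on features and zero on labels.*
2. *If $\alpha\ge(1+2/n)\beta$, the limit is zero on features.*

The one-shot MNIST parameters of [Hua et al., 2023] have the ratios of the first case. In the second case, all leading-order variation is in the label coordinates and is discarded when labels are recovered. If $\bar\Sigma_j=I$ and $\alpha=\beta=4\gamma$, the limit has rank $D$. So the threshold in Theorem 5 cannot be lowered for any $M$.

**Conclusions.** A convergent few-shot flow with enough particles generically produces an augmentation whose leading moments are fixed by the target and the kernel. Any dependence on the source must come from higher moments or from stopping before the asymptotic regime. Our results concern the continuous flow (2.1) and assume that it converges to the target. We do not analyze adaptive step sizes or persistent noise, and we do not estimate $\varepsilon_0$ for particular datasets.

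# Supplementary Material

## A Proofs

The letter $c$ denotes positive constants that may change from line to line.

### A.1 Proofs for Section 3

**Proof of Lemma 2.** Let $\Pi$ be the orthogonal projection onto $\ker J_1$. Then $\mathcal A=\frac12J_2\Pi J_2^*$ is symmetric, and
$$\langle f[C],h\rangle_{\mathcal H}=\tfrac12\langle C,J_2h\rangle\quad(h\in\ker J_1),\qquad\|f[C]\|_{\mathcal H}^2=\tfrac12\langle C,\mathcal AC\rangle.\tag{A.1}$$
By Assumption 1, $J_2$ restricted to $\ker J_1$ is onto. So $f[C]=0$ forces $C=0$, and $\mathcal A$ is positive definite. Hence $Q$ is strongly convex, and (3.1) is its optimality condition on the semidefinite cone.

By (3.1) and (A.1), $f^\star$ is feasible for (3.2), hence nonzero, and $\|f^\star\|_{\mathcal H}^2=\frac14\operatorname{tr}C^\star$. Any feasible $h$ satisfies
$$\langle f^\star,h\rangle_{\mathcal H}=\tfrac12\langle C^\star,J_2h\rangle\ge\tfrac14\operatorname{tr}C^\star=\|f^\star\|_{\mathcal H}^2 .$$
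Therefore $\|h\|_{\mathcal H}^2\ge\|f^\star\|_{\mathcal H}^2+\|h-f^\star\|_{\mathcal H}^2$. ∎

### A.2 Proofs for Section 4

For a cloud $v$, put $B_j=(\mathcal AC(v))_j-\frac12I$. Differentiation gives $(\nabla\mathcal E(v))_i=B_jv_i$ for $i\in I_j$. At a critical point, (A.1) then yields
$$\operatorname{tr}C(v)=4\|f[C(v)]\|_{\mathcal H}^2=-2Q(C(v)).\tag{A.2}$$

We need one type of second variation. Fix $j$, a vector $e$, and numbers $(a_i)_{i\in I_j}$ with $\sum a_i=0$ and $N^{-1}\sum a_i^2=1$. Let $w_i=a_ie$ on $I_j$ and $w_i=0$ elsewhere. Then
$$\nabla^2\mathcal E(v)[w,w]=e^\top B_je+\|f[\dot C]\|_{\mathcal H}^2,\qquad \dot C_j=\xi e^\top+e\xi^\top,\quad\xi=\frac1N\sum_{i\in I_j}a_iv_i,\tag{A.3}$$
where the other components of $\dot C$ vanish.

**For Proposition 3.** Fix the partition. For $i\in I_j$ put
$$u_i=z_i-\bar z_j,\qquad b_j=\frac1N\sum_{i\in I_j}u_i,\qquad y_i=u_i-Mb_j,\qquad q=b-b[C(y)].$$
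Then $y$ is a cloud, and $(q,y)$ are smooth coordinates near the stacked configuration $u=0$. Write $R=|q|+|y|$ and $\theta=|q|+|y|^2$.

**Lemma 12** (Normal form). *Near the origin, the witness satisfies*
$$f=J_1^*q+f[C(y)]+O(\theta R)\quad\text{in }\mathcal H,\tag{A.4}$$
*and (2.1) takes the form*
$$\dot q=-M^{-1}\Gamma q+\mathcal R_1,\qquad\dot y_i=-(\mathcal AC(y))_j\,y_i+(\mathcal R_2)_i ,\tag{A.5}$$
*with smooth remainders $\mathcal R_1=O(|q|R+|y|^3)$ and $\mathcal R_2=O(|q||y|+|y|^4)$.*

*Proof.* Since $k$ is smooth, so is $z\mapsto k(\cdot,z)\in\mathcal H$ [Steinwart and Christmann, 2008, Section 4.3]. We have $N^{-1}\sum_{I_j}u_iu_i^\top=C_j(y)+Mb_jb_j^\top$, so Taylor's formula gives
$$f=J_1^*b+\tfrac12J_2^*C(y)+O(|b|^2+R^3).$$
As $|b|=O(\theta)$, this is (A.4). In particular $\|f\|_{\mathcal H}=O(\theta)$, and each derivative of $f$ is $O(\theta)$ near the target points. Note also that $\theta R=O(|q|R+|y|^3)$.

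The velocity at $\bar z_j+u$ is $V_j(u)=-A_j(u)\nabla f(\bar z_j+u)$, where the inverse metric $A_j$ is smooth and $A_j(0)=I$. Recall that $J_1f[C]=0$. For $|u|=O(R)$, (A.4) gives
$$V_j(u)=-(\Gamma q)_j+O(\theta R),\qquad \nabla V_j(u)=-(\mathcal AC(y))_j+O(|q|+|y|^3).$$
Since $\dot y_i=r^{-1}\sum_{l\in I_j}(V_j(u_i)-V_j(u_l))$ and $u_i-u_l=y_i-y_l$, the second estimate gives the equation for $y$. The first gives $\dot b=-M^{-1}\Gamma q+O(\theta R)$. Finally, $\frac{\mathrm d}{\mathrm dt}b[C(y)]=O(|y||\dot y|)=O(\theta R)$. ∎

**Proof of Proposition 3.** *Step 1: stability.* By Lemma 2, $\langle C(y),\mathcal AC(y)\rangle$ is comparable to $|y|^4$. By (A.5),
$$\tfrac{\mathrm d}{\mathrm dt}|y|^2=-2\langle C(y),\mathcal AC(y)\rangle+O(|q||y|^2+|y|^5).\tag{A.6}$$
Take $K$ large, and then $R$ small. Young's inequality gives
$$\tfrac{\mathrm d}{\mathrm dt}\big(K|q|^2+|y|^2\big)\le-c\,(|q|^2+|y|^4).$$
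So each stacked configuration is asymptotically stable and has an open basin. The successful sources are the points of these basins with distinct entries, and they form a nonempty open set.

*Step 2: the scales.* All particles solve the same time-dependent differential equation, so they remain distinct and $y\ne0$. For small $R$, (A.5) gives $\frac{\mathrm d}{\mathrm dt}|q|\le-c|q|+O(|y|^3)$ almost everywhere, and $\frac{\mathrm d}{\mathrm dt}\log|y|=O(\theta)$. Hence $\psi=|q|/|y|^3$ satisfies $\dot\psi\le-c\psi+O(1)$ and stays bounded. By (A.6), $\frac{\mathrm d}{\mathrm dt}|y|^{-2}$ then lies between two positive constants once $|y|$ is small. Thus
$$|y|\asymp t^{-1/2},\qquad|q|=O(t^{-3/2}).\tag{A.7}$$

*Step 3: convergence.* We use the standard argument of Łojasiewicz; see [Absil et al., 2005]. Put $\tau=\log t$ and $v(\tau)=\sqrt t\,y(t)$. By (A.5) and (A.7),
$$|v'+\nabla\mathcal E(v)|\le\zeta(\tau):=K_1e^{-\tau/2}$$
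for some constant $K_1$. Along the bounded curve $X=(v,\zeta)$, the polynomial $\Lambda(v,\zeta)=\mathcal E(v)+\zeta^2$ satisfies
$$\Lambda'\le-\tfrac12\big(|\nabla\mathcal E|^2+\zeta^2\big)\le-c\,|\nabla\Lambda|\,|X'| .$$
The Łojasiewicz inequality states that every point $X_0$ has a neighborhood on which $|\nabla\Lambda|\ge c|\Lambda-\Lambda(X_0)|^{1-\vartheta}$, for some $\vartheta\in(0,1)$. Suppose that $\Lambda>\Lambda(X_0)$ along the curve. While $X$ is in that neighborhood,
$$|X'|\le-K_2\,\tfrac{\mathrm d}{\mathrm d\tau}\big(\Lambda(X)-\Lambda(X_0)\big)^{\vartheta}.\tag{A.8}$$
So once $X$ is close enough to $X_0$, it never leaves the neighborhood, and its remaining length is at most $K_2(\Lambda(X)-\Lambda(X_0))^\vartheta$.

Since $\Lambda$ decreases strictly, we may take for $X_0$ an accumulation point of the curve. Hence $v(\tau)$ converges. Its limit $v$ is critical because $v'(\tau)\to-\nabla\mathcal E(v)$, and it is nonzero by (A.7).

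The first three limits now follow from (A.4), (A.7) and $b=q+b[C(y)]$. For large $t$, the optimal coupling sends each particle to its nearest target point, which is at distance $|u_i|(1+o(1))$. This gives the fourth limit. The last assertion follows from (A.2), the identity $\operatorname{tr}C^\star=-2Q(C^\star)$, and the uniqueness of the minimizer of $Q$. ∎

**For Proposition 4.** The usual saddle-avoidance theorem [Lee et al., 2016] does not apply directly, since all the trajectories in question converge to a global minimum of the loss. We adapt the invariant cone argument of stable manifold theory to the two time scales in (A.5).

**Proof of Proposition 4.** Fix a partition and a critical point $v^0$ at which $\nabla^2\mathcal E$ has a negative eigenvalue. Let $S=\nabla^2\mathcal E(v^0)+\frac12I$. Choose $\nu\in(0,\frac12)$ outside the spectrum of $S$ and above its smallest eigenvalue. Then $\Theta=\nu I-S$ is symmetric and invertible, and $\langle\Theta\eta_0,\eta_0\rangle>0$ for some cloud $\eta_0$.

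For $\delta>0$ and large $T$, let $\Omega_T$ be the closed set of states at time $T$ whose forward solution satisfies
$$|\sqrt t\,y-v^0|\le\delta,\qquad|q|\le t^{-5/4}\qquad\text{for all }t\ge T.\tag{A.9}$$
We claim that $\Omega_T$ is null when $\delta$ is small and $T$ is large.

The remainders in (A.5) are smooth. Their bounds show that neither has a constant or linear Taylor term, that $\mathcal R_1(0,y)=O(|y|^3)$, and that $\mathcal R_2(0,y)=O(|y|^4)$. Therefore
$$\partial_q\mathcal R_1,\ \partial_q\mathcal R_2=O(R),\qquad\partial_y\mathcal R_1=O(|q|+|y|^2),\qquad\partial_y\mathcal R_2=O(|q|+|y|^3).$$
Let $(\chi,\eta)$ be the difference of two solutions $(q,y)$ that obey (A.9). At each time the region (A.9) is convex, so the mean value theorem gives
$$\dot\chi=-\big(M^{-1}\Gamma+O(t^{-1/2})\big)\chi+O(t^{-1})\eta,$$
$$\dot\eta=-t^{-1}\big(S+O(\delta+t^{-1/4})\big)\eta+O(t^{-1/2})\chi.$$
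Put $\Psi=\langle\Theta\eta,\eta\rangle-K|\chi|^2$. Using $S=\nu I-\Theta$ and $|\Theta\eta|\ge c|\eta|$, we obtain
$$\dot\Psi+\frac{2\nu}t\Psi\ge\big(c-O(\delta+t^{-1/4})\big)\frac{|\eta|^2}t-O\big(t^{-1/2}+Kt^{-1}\big)|\eta||\chi|+K\big(c-O(t^{-1/2})\big)|\chi|^2 .$$
Choose $\delta$ small, then $K$ large, then $T\ge K^2$ large. The right side is nonnegative by Young's inequality, so $t^{2\nu}\Psi$ is nondecreasing. By (A.9), $\Psi=O(1/t)$, so $t^{2\nu}\Psi\to0$. It follows that $\Psi(T)\le0$.

Two points of $\Omega_T$ thus cannot differ by a nonzero multiple of $(0,\eta_0)$. By Fubini's theorem, $\Omega_T$ is null.

The time-$T$ map of (2.1) is a diffeomorphism onto its image, so the preimage of $\Omega_T$ is null too. By (A.7), every successful source whose limit cloud is within $\delta/2$ of $v^0$ lies in this preimage for all large integers $T$. Countably many such open balls cover the critical points that are not second-order critical, and there are finitely many partitions. ∎

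**For Theorem 5.** The next lemma is the rank-deficiency argument of [Burer and Monteiro, 2003; Journée et al., 2010].

**Lemma 13.** *Let $v$ be second-order critical. If $\operatorname{rank}C_j(v)\le r-2$, then $B_j\succeq0$. If $B_j\succeq0$ for all $j$, then $C(v)=C^\star$.*

*Proof.* The equations $\sum_{I_j}a_i=0$ and $\sum_{I_j}a_iv_i=0$ have rank at most $r-1$, so they have a nonzero solution. With this choice $\xi=0$ in (A.3), and $e^\top B_je\ge0$ for all $e$. For the second claim, criticality gives $B_jC_j(v)=0$, so $C(v)$ satisfies (3.1). ∎

**Proof of Theorem 5.** By Proposition 4 we may assume that $v$ is second-order critical. If $C_j(v)$ has rank $D$, then $B_jC_j(v)=0$ gives $B_j=0$. Otherwise its rank is at most $D-1\le r-2$. Lemma 13 now gives $C(v)=C^\star$. The remaining statements follow from Proposition 3 and a second-order Taylor expansion of $\ell$. ∎

**Proof of Proposition 6.** Start the flow at a large time $T$, from distinct points with $|\sqrt T\,y-v^0|<T^{-1/2}$ and $|q|<|y|^3$. These starting points form a nonempty open set. By Step 1 of the proof of Proposition 3, they are successful and their solutions stay uniformly small.

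Initially $\psi<1$ and $|y|^{-2}\ge cT$. Hence the constants in Step 2, and $K_1$ in Step 3, do not depend on $T$. The point $X_0=(v^0,0)$ is a global minimizer of $\Lambda$, and $X(\log T)\to X_0$ as $T\to\infty$. By (A.8), the length of the remaining curve tends to zero. So the limit cloud is within $\delta$ of $v^0$ for large $T$. Shifting the origin of time does not change the limit cloud. ∎

### A.3 Proofs for Section 5

We use the following symmetry. Suppose that an affine $|\cdot|_*$-isometry of $E$ permutes the target points, and that its linear part carries the metric at each of them to the metric at its image. It then preserves $Q$, which is built from these metrics and from derivatives of $k$ at pairs of target points. By uniqueness, it preserves $C^\star$.

**Proof of Lemma 8.** Every orthogonal map of $W$, extended by the identity and centered at $\bar z_1$, is such a symmetry and fixes all target points. So $C_j^\star$ commutes with all these maps. ∎

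**For Theorem 9.** We show that at any second-order critical point the witness is very negative at the target points. This makes it strongly convex in the directions normal to their affine hull, which bounds the rank of each cluster. As is usual for flat kernels [Driscoll and Fornberg, 2002], the estimates come from testing against polynomials.

**Proof of Theorem 9.** Place the origin at $\bar z_1$, and let $U$ be the span of the target points, of dimension $M-1$. The projection $\pi$ onto $U$ and the complement $U^\perp$ are taken with respect to $|\cdot|_*$, and $z^\perp=z-\pi z$. Let $\lambda_1,\dots,\lambda_M$ be the barycentric coordinates of $\pi z$, and put $k_j=k(\cdot,\bar z_j)$.

Let $v$ be second-order critical. Write
$$C=C(v),\quad f=f[C],\quad b=b[C],\quad\sigma=\sigma_C,\quad F=\|f\|_{\mathcal H},\quad L=\varepsilon^3F.$$
By (A.2), $\operatorname{tr}C=4F^2$. All estimates below are for $\varepsilon\to0$ and are uniform in $r$ and $v$. We use four facts.

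- **(a)** For a polynomial $P$ of degree at most $p$ with bounded coefficients, $\|Pk_1\|_{\mathcal H}=O(\varepsilon^{-p})$. This follows from (2.3).
- **(b)** Derivatives of order $p$ of $h\in\mathcal H$ are $O(\varepsilon^p\|h\|_{\mathcal H})$ on $\mathcal Z$, by the reproducing property.
- **(c)** If $J_1h=0$ and $e\in U$, then $\nabla^2h(\bar z_j)e=O(\varepsilon^3\|h\|_{\mathcal H}|e|)$. For $e=\bar z_l-\bar z_j$, this follows from (b) by expanding the gradient, which vanishes at both points. These vectors span $U$.
- **(d)** If a smooth $\ell\ge0$ vanishes at all target points, then $\sigma(\ell)\ge0$.

*Step 1: $L>\varepsilon^{-1/4}$ for small $\varepsilon$.* For a unit vector $w\in U^\perp$,
$$\sigma\big(\langle w,z\rangle_*^2\,k_1\big)=\frac1N\sum_jk_1(\bar z_j)\sum_{i\in I_j}\langle w,v_i\rangle_*^2 .$$
Together with (a), this gives
$$\frac1N\sum_i|v_i^\perp|^2=O(\varepsilon^{-2}F)=O(\varepsilon^{-5}L).\tag{A.10}$$

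Suppose that $L\le\varepsilon^{-1/4}$. Let $e=\bar z_2-\bar z_1$ and $\phi(s)=f(\bar z_1+se)$. Since $\phi'(0)=\phi'(1)=0$, integration by parts and (b) give
$$\phi''(0)+\phi''(1)=\int_0^1s(1-s)\,\phi''''(s)\,\mathrm ds=O(\varepsilon L)=o(1).$$
Hence $e^\top B_je\le-c$ for $j=1$ or $j=2$. Fix this $j$.

Choose $(a_i)$ in (A.3) so that $\pi\xi$ is a multiple of $e$. Together with $\sum a_i=0$, this imposes $M-1$ homogeneous linear conditions on $r\ge M$ unknowns, so it is possible. Write $\xi=\kappa e+\xi^\perp$. By Cauchy–Schwarz and (A.10), $|\xi^\perp|^2=O(\varepsilon^{-5}L)$. Criticality gives $B_j\xi=0$, so by (c)
$$\kappa\,e^\top B_je=-e^\top B_j\xi^\perp=O\big((1+L)|\xi^\perp|\big).$$
Therefore $\varepsilon^6|\xi|^2=O(\varepsilon(1+L)^3)=o(1)$. By (A.1) and (c),
$$\|f[\dot C]\|_{\mathcal H}=\sup\big\{\xi^\top\nabla^2h(\bar z_j)e:\ J_1h=0,\ \|h\|_{\mathcal H}\le1\big\}=O(\varepsilon^3|\xi|)=o(1).$$
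The second variation (A.3) is then negative, a contradiction.

*Step 2: $\sigma(P)=o(F^2)$ for every fixed polynomial $P$ of degree at most three.* By (a),
$$\sigma(Pk_1)=O(\varepsilon^{-3}F)=O(F^2/L).$$
To remove the factor $k_1$, we need a bound on $b$. The cubic $P_b=\sum_j\lambda_j^2\langle b_j,z-\bar z_j\rangle_*$ has coefficients $O(|b|)$, so $\sigma(P_bk_1)=O(|b|F^2/L)$. It vanishes at the target points, and direct evaluation gives
$$\sigma(P_bk_1)=\sum_jk_1(\bar z_j)|b_j|_*^2+O(|b|F^2).$$
Hence $|b|=O(F^2)$, and all coefficients of $\sigma$ are $O(F^2)$. Since $P-Pk_1=O(\varepsilon^2)$ in $C^2$ on bounded sets, the claim follows.

*Step 3: $\sigma(|\pi z-\bar z_j|_*^4)\ge cF^2$ for each $j$.* The quadratic $g=|\pi z|_*^2-\sum_l\lambda_l|\bar z_l|_*^2$ vanishes at the target points. Define
$$P_4=\sum_l\lambda_l^2\,|\pi z-\bar z_l|_*^2+g\Big(1-\sum_l\lambda_l^2\Big)+Kg^2+|z^\perp|_*^2 .$$
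Each term has zero gradient at each target point. At $\bar z_l$, the second derivative of $P_4$ in any direction $e$ is at least
$$2|e|_*^2-4\,\partial_eg\,\partial_e\lambda_l+2K(\partial_eg)^2,$$
which is at least $|e|_*^2$ for a large fixed $K$. Thus $\sigma(P_4)\ge c\operatorname{tr}C$.

Each function $|\pi z-\bar z_l|_*^2-g$ is affine. So $P_4-K|\pi z-\bar z_j|_*^4$ has degree at most three, and Step 2 gives the claim.

*Step 4: $f(\bar z_j)\le-c\,\varepsilon^4F^2$.* Put $A(z)=\frac{\varepsilon^2}2|\pi z-\bar z_j|_*^2$ and $h=(1+A)k_j$. The function $(1+A)e^{-A}-h$ is nonnegative and vanishes on $U$. Also,
$$(1+A)e^{-A}=1-\tfrac{\varepsilon^4}8|\pi z-\bar z_j|_*^4+O(\varepsilon^6)$$
in $C^2$ on bounded sets. By (d) and Step 3, $\sigma(h)\le-c\,\varepsilon^4F^2$.

Let $\Delta_U$ be the $|\cdot|_*$-Laplacian along $U$. Then $h=\frac{M+1}2k_j+\frac1{2\varepsilon^2}\Delta_Uk_j$. The reproducing property and (c) give
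$$\sigma(h)=\langle f,h\rangle_{\mathcal H}=\tfrac{M+1}2f(\bar z_j)+\tfrac1{2\varepsilon^2}\Delta_Uf(\bar z_j)=\tfrac{M+1}2f(\bar z_j)+O(\varepsilon F).$$
Since $\varepsilon F=\varepsilon^4F^2/L$, the claim follows from Step 1.

*Step 5: conclusion.* For a $|\cdot|_*$-unit vector $w\in U^\perp$, we have $\partial_w^2k_j+\varepsilon^2k_j=\varepsilon^4\langle w,z\rangle_*^2k_j$. Pairing with $f$ and using (d) gives
$$\partial_w^2f(\bar z_j)\ge-\varepsilon^2f(\bar z_j)\ge cL^2\longrightarrow\infty .$$
So for small $\varepsilon$, the form $B_j$ is positive definite on $U^\perp$. It therefore has at most $M-1$ nonpositive eigenvalues. As $B_jC_j=0$, the rank of $C_j$ is at most $M-1$.

If the rank equals $M-1$, all nonpositive eigenvalues of $B_j$ are zero. If it is smaller, it is at most $r-2$ and Lemma 13 applies. In both cases $B_j\succeq0$, so $C=C^\star$. Propositions 3 and 4 now give part 1.

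Second-order critical points exist because $\mathcal E$ is coercive, so the preceding conclusions hold for $C^\star$. In particular $\operatorname{rank}C_j^\star\le M-1$. For $0\ne w\in W\subset U^\perp$, Lemma 8 gives $0=w^\top B_jC_j^\star w=c_j\,w^\top B_jw$. Hence $c_j=0$, and every $v_i$ is orthogonal to $W$. This proves part 2. ∎

**Proof of Corollary 10.** Equidistant points are affinely independent, so the preceding proof applies to $C^\star$. Under the hypotheses, the metrics at the target points coincide, and they are proportional to $|\cdot|_*^2$ on $\mathbb R^m\times\mathbb R^n\supset U$. The reflection $z\mapsto\pi z-z^\perp$ is thus a symmetry, so $C_j^\star$ is block diagonal for $U\oplus U^\perp$. Its block on $U^\perp$ vanishes by Step 5.

Every permutation of the target points also extends to a symmetry. With $e_{jl}=\bar z_l-\bar z_j$, it follows that
$$C_j^\star=a_\varepsilon\sum_{l}e_{jl}e_{jl}^\top+a_\varepsilon'\sum_{l\ne l'}e_{jl}e_{jl'}^\top$$
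for numbers $a_\varepsilon,a_\varepsilon'$ that do not depend on $j$. For $M=2$ the second sum is zero. For $M\ge3$, the cubic $\lambda_1\lambda_2\lambda_3$ has zero gradient at all target points, and $\sigma_{C^\star}(\lambda_1\lambda_2\lambda_3)=3a_\varepsilon'$. Step 2 gives $a_\varepsilon'=o(\operatorname{tr}C^\star)$, so $a_\varepsilon>0$ and $a_\varepsilon'=o(a_\varepsilon)$. ∎

**Proof of Proposition 11.** In an eigenbasis of $\bar\Sigma_j$, the metric on covariances is $\frac12\sum_{l,l'}V_{ll'}^2/(s_l+s_{l'})$. This gives the stated spectrum of $G_j$.

We have $2\mathcal A=J_2J_2^*-J_2J_1^*\Gamma^{-1}J_1J_2^*$. The diagonal blocks of $\Gamma$, $J_1J_2^*$ and $J_2J_2^*$ are, respectively,
$$\varepsilon^2G_j,\qquad0,\qquad C_j\mapsto\varepsilon^4\big(\operatorname{tr}(G_jC_j)G_j+2G_jC_jG_j\big).$$
The blocks coupling different target points are $O(e^{-c\varepsilon^2})$. Hence $\varepsilon^{-4}\mathcal A$ converges to the positive definite operator
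$$(\mathcal A_\infty C)_j=\tfrac12\operatorname{tr}(G_jC_j)G_j+G_jC_jG_j ,$$
with equality when $M=1$. The tuple $\varepsilon^4C^\star$ solves (3.1) for $\varepsilon^{-4}\mathcal A$. It is therefore bounded, and each of its limit points solves (3.1) for $\mathcal A_\infty$, a system with exactly one solution.

Let $C_j$ be the right side of (5.1). Then $\operatorname{tr}(G_jC_j)=\omega_j$. On the eigenspace of $G_j$ with eigenvalue $\kappa$, the matrix $(\mathcal A_\infty C)_j$ equals $\frac12\max(1,\kappa\omega_j)$, and $C_j$ vanishes if $\kappa\omega_j\ge1$. So $C$ is that solution.

In case 1, $\omega_j=m/(2\alpha(m+2))$ solves the defining equation, because every label eigenvalue of $G_j$ is at least $1/\omega_j$. Substituting in (5.1) gives the stated value. In case 2, the inequality $2\omega_j\ge n(\frac1{2\beta}-\omega_j)$ gives $\omega_j\ge\frac n{2\beta(n+2)}\ge\frac1{2\alpha}$, so the feature block vanishes. ∎
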